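# Beyond the Hausdorff rate: sampling and subsampling for multiparameter persistent homology

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for the fibered barcode of a random sample pass through the Hausdorff distance. On a $d$-dimensional manifold they give the rate $(\log n/n)^{1/d}$. We show that, once its shortest distances are rounded to zero, the function-Rips bifiltration of the sample converges in homological degree $q$ at the rate

$$(\log n/n)^{2/(d+\min(d,\,q+1))}.$$

This is polynomially faster for every $q\le d-2$. The bound holds in the interleaving distance, and hence in the matching distance, for $C^2$ functions and for Euclidean or geodesic distances. The rounding threshold can be computed from the data. The rate is exact for this estimator, and the exponent in the tail bound is minimax optimal over a class of semiconcave metrics. As a consequence, a random subsample much smaller than any $\epsilon$-net determines the fibered barcode up to error $\epsilon$.

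## 1 Introduction

A point cloud with a real-valued function has a two-parameter filtration, by scale and by function value. Its fibered barcode records the persistence barcode along every line of positive slope. This invariant is expensive to compute, so it matters how many points are needed for a given accuracy.

For one parameter, Chazal, Glisse, Labruère and Michel [10] proved the rate $(\log n/n)^{1/b}$ for $(a,b)$-standard measures. These are the measures that give mass at least $\min(1,ar^b)$ to every ball of radius $r$ centred in the support. Subsampling methods were developed in [9]. Nandakumar [16, Theorem B.4] extended this theory to the fibered barcode, with a bound of the form

$$\mathbb P\big(d_M(\beta(\mathbb X_n),\beta(M))>\epsilon\big)\le C\epsilon^{-b}\exp(-cn\epsilon^{b}).\tag{1}$$

These results all combine a Hausdorff estimate with a stability theorem. Under standardness alone the exponent cannot be improved [10], and on a $d$-manifold standardness forces $b\ge d$.

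**Our contributions.** Let $M$ be a closed $d$-manifold with a $C^2$ function and a density bounded below. Put $\kappa=\min(d,q+1)$.

- For the truncated bifiltration of the sample, we replace the exponent $b\ge d$ inside the exponential in (1) by $(d+\kappa)/2$ (Theorem 3.5). The theorem also treats any number of functions, and manifolds with boundary.
- We prove that this exponent is optimal for every $d$ and $q$ (Theorem 3.6).
- We give a subsampling algorithm with no tuning constant that reaches accuracy $\epsilon$ with $O(\epsilon^{-(d+\kappa)/2}\log(1/\epsilon))$ points (Theorem 4.1). An $\epsilon$-net needs order $\epsilon^{-d}$ points.

The usual stability proof replaces each point by one nearby sample point. We let the replacement depend on the simplex. A vertex of a $(q+1)$-simplex has only $q+1$ distances and one function value to respect. It can therefore move by $\sqrt\epsilon$ in $d-\kappa$ directions at a cost of $O(\epsilon)$. An acyclic carrier assembles the different replacements into one chain map.

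**Related work.** The closest result we know is the quadratic stability theorem of Arnal, Cohen-Steiner and Divol [3] for the large scales of one-parameter Čech diagrams. It rests on the ambient distance function. Theorem 3.6 shows that a fully quadratic bound is false for function-Rips bifiltrations.

André, Li, Loiseaux and Oudot [2] and Oudot and Waas [17] use function-Rips complexes at small scales to recover sublevel-set persistence. Like [17], we use local convexity of the squared distance, but our target is the whole bifiltration. Mémoli and Wang [14] show that critical Rips scales in degree $q$ come from stationary configurations of at most $q+2$ points, a qualitative relative of the count above.

If ambient coordinates are available, a smooth submanifold can be reconstructed with Hausdorff error $(\log n/n)^{2/d}$ [1]. On that subclass, reconstruction gives a smaller statistical error than ours. Its output is a continuum, however, and discretizing it by a net again takes $\epsilon^{-d}$ vertices. On the full class considered here, reconstruction followed by stability cannot beat $n^{-1/d}$ (Section 3.4).

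**Outline.** Section 2 fixes notation. Section 3 states the stability, convergence and optimality results, and Section 4 treats subsampling. Proofs are collected in Appendix A.

## 2 Background material

Let $(M,\rho)$ be a compact metric space and put $D=\rho^2$. Let $f=(f_1,\dots,f_p):M\to\mathbb R^p$ be continuous. The setting of [16] is $p=1$, and $p=0$ gives ordinary Rips persistence. We fix a coefficient field and a degree $q\ge0$. Vectors are ordered coordinatewise, and $\mathbf 1=(1,\dots,1)$.

**Definition 2.1.** A *grading* on a set $Z$ is a map $F$ from its nonempty finite subsets to $\mathbb R^{1+p}$ such that $F(\sigma)=\max_{x,x'\in\sigma}F(\{x,x'\})$ coordinatewise. For $Y\subseteq Z$, the persistence module $H_q(Y,F)$ assigns to $z\in\mathbb R^{1+p}$ the degree-$q$ homology of the complex $\{\sigma\subseteq Y:F(\sigma)\le z\}$.

**Definition 2.2.** For $\theta\ge0$, let $\operatorname{diam}_\theta\sigma$ equal $\operatorname{diam}\sigma$ if this exceeds $\theta$, and $0$ otherwise. Put

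$$\operatorname{gr}_\theta(\sigma)=(\operatorname{diam}_\theta\sigma,\ \max_\sigma f_1,\dots,\max_\sigma f_p),\qquad V^\theta(Y)=H_q(Y,\operatorname{gr}_\theta).$$

Then $V=V^0$ is the usual function-Rips module. We write $W(Y)$ for the module obtained by using $(\operatorname{diam}\sigma)^2$ as the first coordinate.

Two modules are *$\epsilon$-interleaved* if there are natural maps in both directions that raise the index by $\epsilon\mathbf 1$ and whose composites are the structure maps. The infimum of such $\epsilon$ is the interleaving distance $d_I$. Inclusion of complexes gives $d_I(V^\theta(Y),V(Y))\le\theta$.

**Definition 2.3.** For $p=1$, the *fibered barcode* $\beta^\theta(Y)$ sends each line $L$ of positive slope, parametrized by arc length, to the barcode of $V^\theta(Y)|_L$. We write $\beta=\beta^0$. The *matching distance* is

$$d_M(\beta_1,\beta_2)=\sup_L\omega(L)\,d_b(\beta_{1,L},\beta_{2,L}),$$

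where $d_b$ is the bottleneck distance and $\omega(L)$ is the smaller coordinate of the positive unit direction of $L$.

These restrictions are q-tame by compactness, as in [8], so their bottleneck and interleaving distances agree [7]. It follows that $d_M\le d_I$ [13].

## 3 Convergence of the fibered barcode

### 3.1 Assumptions

Fix $d\ge1$ and $0\le\nu\le d$, and put $Q=[0,2]^\nu\times[-2,2]^{d-\nu}$. Closed manifolds correspond to $\nu=0$, and manifolds with boundary to $\nu=1$.

We are given continuous maps $\phi_1,\dots,\phi_J:Q\to M$, called charts. Each $x\in M$ has a fixed representation $x=\phi_{i(x)}(u(x))$ with $u(x)\in\frac12Q$. When $u(x)+\xi\in Q$, we write $x\oplus\xi=\phi_{i(x)}(u(x)+\xi)$. Let $K\ge1$ and $a,r_0>0$.

**Assumption 1 (semiconcavity).** There are vectors $g(x,x'),g_l(x)\in\mathbb R^d$ with $|g(x,x')|\le K\min(1,\rho(x,x'))$ and $|g_l(x)|\le K$, such that

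$$D(x\oplus\xi,x'\oplus\xi')\le D(x,x')+\langle g(x,x'),\xi\rangle+\langle g(x',x),\xi'\rangle+K|\xi|^2+K|\xi'|^2,\tag{2}$$

$$f_l(x\oplus\xi)\le f_l(x)+\langle g_l(x),\xi\rangle+K|\xi|^2.\tag{3}$$

**Assumption 2 (convexity at small scales).** The charts are $K$-bi-Lipschitz onto their images. If $\operatorname{diam}\{x,x',x''\}\le r_0$, then $x''=x\oplus e$ for a vector $e=e(x,x'')$, and

$$\langle g(x,x'),e\rangle\le D(x'',x')-D(x,x'),\qquad \langle g_l(x),e\rangle\le f_l(x'')-f_l(x)+KD(x,x'').\tag{4}$$

**Assumption 3 (sampling).** The set $\mathbb X_n=\{X_1,\dots,X_n\}$ is an i.i.d. sample from a probability measure $\mu$ with $\mu(E)\ge a\operatorname{Leb}(\phi_i^{-1}E)$ for all $i$ and all Borel sets $E$.

**Proposition 3.1.** *Let $f$ be $C^2$, and let $\mu$ have a density bounded away from zero. Assumptions 1–3 hold in each of the following cases.*

1. *$M$ is a compact $d$-dimensional $C^2$ submanifold of Euclidean space with the ambient distance. Here $\nu=0$ if $M$ is closed and $\nu=1$ if it has boundary.*
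2. *$M$ is a closed connected smooth Riemannian $d$-manifold with the geodesic distance, and $\nu=0$.*

Throughout the paper,

$$\kappa=\min(d,\ q+p+\nu),\qquad \epsilon_n=(\log n/n)^{2/(d+\kappa)}.$$

All constants are positive and depend only on $d,q,p,J,K,a,r_0$. The values of $c$ and $C$ may change from line to line.

### 3.2 Stability results

The first result is purely combinatorial.

**Proposition 3.2.** *Let $Y\subseteq Z$, let $F\le G$ be gradings on $Z$, and let $\epsilon\ge0$. Suppose that a proxy $y(x,\sigma)\in Y$ is given for every $x\in\sigma\subseteq Z$ with $|\sigma|\le q+2$. Suppose also that*

$$G(\{y(x,\sigma),y(x',\sigma')\})\le F(\tau)+\epsilon\mathbf 1,\qquad G(\{y(x,\sigma),x'\})\le F(\tau)+\epsilon\mathbf 1\tag{5}$$

*whenever $x,x'\in\sigma\cap\sigma'$, $\sigma\cup\sigma'\subseteq\tau\subseteq Z$ and $|\tau|\le q+2$. Then $H_q(Z,F)$ and $H_q(Y,G)$ are $\epsilon$-interleaved.*

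Taking the proxy to be a nearest point in the graph of $f$ recovers, for nested sets, the Hausdorff bound [16, Proposition B.2] behind (1). Proxies that depend on $\sigma$ need less: the sample has to be close to every disc, rather than to every point.

**Definition 3.3.** Let $0\le j\le d$ and $0<\delta\le1/4$. A set $Y\subseteq M$ is *$(j,\delta)$-dense* if, for each $i$, every flat $(d-j)$-dimensional closed disc of radius $\delta$ in $Q$ passes within $\delta^2$ of a point of $\phi_i^{-1}(Y)$.

For segments, this is a local form of the dense forest property (see [18]).

**Theorem 3.4.** *Let $Y\subseteq M$ be $(\kappa,\delta)$-dense.*

1. *Under Assumption 1, $d_I(W(Y),W(M))\le34K\delta^2$.*
2. *Under Assumptions 1 and 2, there are constants $\Theta,\delta_0$ such that $d_I(V^{\Theta\delta}(Y),V(M))\le C\delta^2$ whenever $\delta\le\delta_0$.*
3. *In part 2, suppose also that $p=1$, $\nu=0$, and $Y$ is $(0,\eta)$-dense. Then $d_I(V^\theta(Y),V(M))\le C\delta^2$ for every $\theta\in[6\Theta^2\eta,\ \Theta\delta]$.*

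### 3.3 Convergence rates

**Theorem 3.5 (main theorem).** *Under Assumptions 1–3 there are constants $c_1,\epsilon_0$ such that, for all $n\ge1$ and $0<\epsilon\le\epsilon_0$, the threshold $\theta=c_1\sqrt\epsilon$ satisfies*

$$\mathbb P\big(d_I(V^{\theta}(\mathbb X_n),V(M))>\epsilon\big)\le C\epsilon^{-d(d+2)/2}\exp\big(-cn\epsilon^{(d+\kappa)/2}\big).\tag{6}$$

*For $p=1$, the same bound holds for $d_M(\beta^\theta(\mathbb X_n),\beta(M))$. Under Assumptions 1 and 3 alone, it holds for $d_I(W(\mathbb X_n),W(M))$.*

The target in (6) is the untruncated module of $M$, at all scales. For $n\ge2$, the choice $\epsilon=C(\log(n/\alpha)/n)^{2/(d+\kappa)}$ gives a confidence ball of level $1-\alpha$, provided this radius is at most $\epsilon_0$.

The statement about $W$ concerns the unmodified sample. A shift by $\epsilon$ in the squared scale is a shift by at most $\epsilon/(2r)$ at scale $r$. Away from scale zero, the faster rate therefore needs no truncation. For ordinary Rips persistence on a closed manifold ($p=0$), this rate is $(\log n/n)^{2/(d+\min(d,q))}$.

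### 3.4 Lower bounds

**Theorem 3.6.** *Let $d\ge1$, $q\ge0$, $p=1$ and $\nu=0$. There is a finite disjoint union $M$ of round $d$-spheres in Euclidean space, with a smooth function $f$ and the uniform measure $\mu$, for which the following hold.*

1. *With probability tending to one, $d_M(\beta^\theta(\mathbb X_n),\beta(M))\ge c\epsilon_n$ for all $\theta\in[0,1]$.*
2. *For every small $\epsilon>0$ there are two metrics $\rho_0,\rho_1$ on $M$, satisfying Assumptions 1–3 with constants independent of $\epsilon$, with the following property. For every $n$ and every estimator $\hat\beta$ based on the sample points, their function values and their pairwise distances,*

$$\max_{i=0,1}\ \mathbb P_{\rho_i}\big(d_M(\hat\beta,\beta(M,\rho_i))\ge c\epsilon\big)\ge\tfrac12\exp\big(-Cn\epsilon^{(d+\kappa)/2}\big).$$

Consider the class defined by Assumptions 1–3, with any fixed constants that admit these examples. By (6) and part 2, its minimax error at confidence level $1-1/n$ has exact order $\epsilon_n$.

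Part 2 in degree $d-1$ also shows that no rate better than $n^{-1/d}$ can hold in all degrees on such a class. Bounds obtained from Hausdorff or Gromov–Hausdorff approximation apply to all degrees at once, so they cannot yield Theorem 3.5.

## 4 A subsampling algorithm for two-parameter persistence

In this section $p=1$ and $\nu=0$. We choose the threshold by comparing two nested subsamples, a device taken from [6, 11].

> **Algorithm 1: truncated random subsample**
>
> **Input:** a dataset $\mathbb X$ of $N$ points, with distances and function values, and a size $3\le n\le N$.
>
> 1. Draw $X_1,\dots,X_n$ from $\mathbb X$ uniformly without replacement.
> 2. Set $m=\lceil n/\log^2n\rceil$ and $\hat\theta=\max_{i\le n}\min_{j\le m}\rho(X_i,X_j)$.
> 3. Replace by $0$ every distance in $\mathbb X_n$ that is at most $\hat\theta$.
>
> **Output:** the fibered barcode $\hat\beta=\beta^{\hat\theta}(\mathbb X_n)$.

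The threshold uses no knowledge of $d$, $q$ or the constants in the assumptions. With $n=N$, the algorithm is an adaptive estimator of $\beta(M)$.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and that $\mathbb X$ is an i.i.d. sample from $\mu$. With probability at least $1-Cn^{-2}$,*

$$d_M(\hat\beta,\beta(M))\le C\epsilon_n,\qquad d_M(\hat\beta,\beta(\mathbb X))\le C\epsilon_n+C(\log N/N)^{1/d}.$$

*The same bounds hold for the interleaving distances.*

For a large dataset, accuracy $\epsilon$ thus takes $O(\epsilon^{-(d+\kappa)/2}\log(1/\epsilon))$ points. Both algorithms of [16] certify their output by Hausdorff distance, which requires order $\epsilon^{-d}$ points. For example, for $H_1$ in dimension $6$ the count drops from $\epsilon^{-6}$ to $\epsilon^{-4}\log(1/\epsilon)$.

## 5 Discussion and conclusion

The sampling rate of function-Rips persistence depends on the homological degree. For two parameters on a closed manifold, it is nearly the square of the Hausdorff rate when $q$ is small compared with $d$. In the worst case it equals the Hausdorff rate when $q\ge d-1$.

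Our optimality results have three limits. They are proved only for $p=1$ and $\nu=0$. At a fixed confidence level, the minimax lower bound is $n^{-2/(d+\kappa)}$, which leaves a logarithmic gap. Finally, the lower bound for arbitrary estimators uses non-smooth semiconcave metrics. For smooth submanifolds we prove sharpness only for the sample bifiltration and its truncations.

## A Proofs

### A.1 Stability

**Proof of Proposition 3.2.** Fix a nonempty $\tau\subseteq Z$ with $|\tau|\le q+2$. For $\emptyset\ne\alpha\subseteq\tau$, put

$$S_\alpha=\{(x,\sigma):x\in\alpha\subseteq\sigma\subseteq\tau\},\qquad S_\alpha^+=\alpha\sqcup S_\alpha .$$

Let $\Gamma(\tau)$ be the union of the full simplices on the sets $S_\alpha$, and define $\Gamma^+(\tau)$ likewise from the $S^+_\alpha$. (The first is the rectangle complex [5] of the membership relation.) Both complexes increase with $\tau$.

In either family, the simplices indexed by $\alpha_1,\dots,\alpha_s$ meet exactly when $\bigcap\alpha_i\neq\emptyset$. Indeed, a common vertex $x$ or $(x,\sigma)$ has $x\in\bigcap\alpha_i$, and any such $x$ gives the common vertex $(x,\tau)$. Thus both covers have the same nerve as the cover of the simplex $\tau$ by its faces. All nonempty intersections are simplices. A finite complex covered by subcomplexes whose nonempty intersections are contractible is homotopy equivalent to the nerve [4, Theorem 10.6]. Hence $\Gamma(\tau)$ and $\Gamma^+(\tau)$ are contractible.

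Let $\Sigma$ be the $(q+1)$-skeleton of the full simplex on $Z$. An acyclic carrier carries an augmentation-preserving chain map, and any two such maps are joined by a chain homotopy that it also carries [15, Theorem 13.3]. So there is such a map $\Phi$ on $\Sigma$ carried by $\Gamma$. Both $\Phi$ and the inclusion $\tau\mapsto\tau$ are carried by $\Gamma^+$, so they are joined by a homotopy carried by $\Gamma^+$.

Compose with the vertex map $(x,\sigma)\mapsto y(x,\sigma)$, $x\mapsto x$. We obtain a chain map $\chi$ and a homotopy $P$, with values in the chains of the full simplex on $Z$, such that $\chi-\mathrm{id}=\partial P+P\partial$.

Within $S^+_\alpha$, each pair of vertices either lies in $\tau$ or is covered by (5). Since gradings are determined by pairs and $F\le G$, we obtain:

- $\chi(\tau)$ is supported on simplices of $Y$ with $G\le F(\tau)+\epsilon\mathbf 1$.
- $P(\tau)$ is supported on simplices of $Z$ with $F\le F(\tau)+\epsilon\mathbf 1$.
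- If $\tau\subseteq Y$, then $P(\tau)$ is supported on simplices of $Y$ with $G\le G(\tau)+\epsilon\mathbf 1$.

By the first point, $\chi$ induces natural maps $H_q(Z,F)_z\to H_q(Y,G)_{z+\epsilon\mathbf 1}$. Inclusion induces natural maps $H_q(Y,G)_z\to H_q(Z,F)_z$. By the other two points, both composites are structure maps. Following the inclusion by the structure map of shift $\epsilon\mathbf 1$ gives an $\epsilon$-interleaving. ∎

**Lemma A.1.** *Let $m\ge0$, and let $Y$ be $(j,\delta)$-dense with $j=\min(d,m+\nu)$. Let $x\in M$ and $|\xi_0|\le1/4$, with $u(x)+\xi_0\in Q$. For any $v_0,\dots,v_m\in\mathbb R^d$ there is $\zeta$ such that*

$$x\oplus(\xi_0+\zeta)\in Y,\qquad|\zeta|\le3\delta,\qquad\langle v_i,\zeta\rangle\le|v_i|\delta^2\quad(0\le i\le m).$$

*Proof.* Choose a subspace $E$ of dimension $d-j$ orthogonal to $v_1,\dots,v_m$ and to the first $\nu$ coordinate vectors. The set $\{\zeta\in E:\langle v_0,\zeta\rangle\le0\}$ is either $E$ or a half-space of $E$. It therefore contains a $(d-j)$-disc $\Delta$ of radius $\delta$ whose points have norm at most $2\delta$.

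The disc $u(x)+\xi_0+\Delta$ lies in $Q$. Its first $\nu$ coordinates are those of $u(x)+\xi_0$, and the others are at most $7/4$ in absolute value. Density gives $\zeta$ within $\delta^2$ of $\Delta$ with $x\oplus(\xi_0+\zeta)\in Y$. Each $\langle v_i,\cdot\rangle$ is nonpositive on $\Delta$, so the bounds follow. ∎

**Proof of Theorem 3.4.** Set

$$k=q+2,\quad K_1=17K,\quad K_2=2K_1+1,\quad\Lambda=kK_2K,$$

$$\Theta=\sqrt{\Lambda^2+2K_1},\quad\gamma=\sqrt{1+\Theta^{-2}},\quad\delta_0=\min\{1/4,\ r_0/(\gamma\Theta)\}.$$

Then $1<\gamma<2$ and $(\gamma\Theta\delta)^2=(\Theta\delta)^2+\delta^2$.

Let $x\in\sigma$ with $|\sigma|\le k$. Call $\zeta$ *$\delta$-admissible* if $|\zeta|\le3\delta$ and its inner product with each $g(x,x')$, $x'\in\sigma$, and with each $g_l(x)$ is at most $K\delta^2$. Since $g(x,x)=0$, at most $q+1+p$ of these vectors are nonzero. So for any $\xi_0$ allowed in Lemma A.1, that lemma gives an admissible $\zeta$ with $x\oplus(\xi_0+\zeta)\in Y$.

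For a proxy $y=x\oplus\xi$ and $x'\in\sigma$, put $T=\langle g(x,x'),\xi\rangle+K|\xi|^2$. Define $T'$ symmetrically for a proxy $y'$ of $x'$. By (2),

$$D(y,y')\le D(x,x')+T+T',\qquad D(y,x')\le D(x,x')+T.\tag{7}$$

We use two kinds of proxy.

*Plain proxies.* Take $\xi=\zeta$ admissible. Then

$$T\le K_1\delta^2,\qquad f_l(y)\le f_l(x)+K_1\delta^2.\tag{8}$$

*Contracted proxies.* Suppose Assumption 2 holds and $r=\operatorname{diam}\sigma\in[\Lambda\delta,r_0]$. Put

$$\bar e=\frac1{|\sigma|}\sum_{x''\in\sigma}e(x,x''),\qquad\lambda=\frac{kK_2\delta^2}{r^2}.$$

Then $\lambda\le1/2$ and $|\lambda\bar e|\le\lambda Kr\le\delta$. Also $u(x)+\lambda\bar e\in Q$, since $Q$ is convex. Take $\xi=\lambda\bar e+\zeta$ with $\zeta$ admissible, so that $|\xi|\le4\delta$. Averaging (4) over $x''\in\sigma$ and using $D(x',x')=0$ gives

$$\langle g(x,x'),\bar e\rangle\le(1-1/k)r^2-D(x,x'),\qquad\langle g_l(x),\bar e\rangle\le\max_\sigma f_l-f_l(x)+Kr^2.$$

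Hence $T\le\lambda(r^2-D(x,x'))-K_2\delta^2+K_1\delta^2$. Together with (3), this yields

$$T\le\tfrac12\big(r^2-D(x,x')\big)-(K_1+1)\delta^2,\qquad f_l(y)\le\max_\sigma f_l+(\Lambda+K_1)\delta^2.\tag{9}$$

By (8) and (9), the function coordinates of (5) hold with $\epsilon=C\delta^2$ for both kinds of proxy. It remains to check the scale coordinate.

In the situation of (5), put $R=\operatorname{diam}\tau$, and let $\ell$ be the distance between the two points of either pair. If at least one of those two points is a contracted proxy, then (7)–(9) give

$$\ell^2\le R^2-\delta^2.\tag{10}$$

*Part 1.* Use plain proxies throughout. By (7) and (8), $\ell^2\le R^2+34K\delta^2$, and function values rise by at most $17K\delta^2$. Apply Proposition 3.2 with $Z=M$ and with $F=G$ the grading that defines $W$.

*Part 2.* Use contracted proxies when $\operatorname{diam}\sigma\in[\Lambda\delta,r_0]$, and plain proxies otherwise. If no contracted proxy is involved, then $\ell^2\le D(x,x')+2K_1\delta^2$, and either $\rho(x,x')<\Lambda\delta$ or $R>r_0$. So in every case one of the following holds:

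- $\ell^2\le R^2-\delta^2$;
- $\ell\le\Theta\delta$;
- $R>r_0$ and $\ell\le R+K_1\delta^2/r_0$.

If $R\le\gamma\Theta\delta$, the third case is excluded and the first implies the second, so the truncation of $\ell$ at $\Theta\delta$ is zero. If $R>\gamma\Theta\delta$, that truncation is at most $R+K_1\delta^2/r_0$. Thus (5) holds with $F=\operatorname{gr}_{\gamma\Theta\delta}$, $G=\operatorname{gr}_{\Theta\delta}$ and $\epsilon=C\delta^2$. Proposition 3.2 gives

$$d_I\big(V^{\gamma\Theta\delta}(M),V^{\Theta\delta}(Y)\big)\le C\delta^2.\tag{11}$$

The set $M$ is itself $(\kappa,\delta')$-dense for every $\delta'\le1/4$. Apply (11) with $Y=M$ and with $\gamma^{-i}\delta$ in place of $\delta$, for $i=0,1,2,\dots$. Since $d_I(V^\theta(M),V(M))\le\theta$, we get

$$d_I\big(V^{\gamma\Theta\delta}(M),V(M)\big)\le C\delta^2\sum_{i\ge0}\gamma^{-2i}.$$

Combined with (11), this proves part 2.

*Part 3.* Let $\theta'=\Theta\delta'\in[6\Theta^2\eta,\Theta\delta]$. We apply Proposition 3.2 with $Z=Y$. If $\theta'<\operatorname{diam}\sigma\le\gamma\theta'$, use a contracted proxy with parameter $\delta'$. Otherwise put $y(x,\sigma)=x$.

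To see that the contracted proxies exist, apply Lemma A.1 with $m=0$, $v_0=g_1(x)$ and $(0,\eta)$-density. It gives $|\zeta|\le3\eta$ and $\langle g_1(x),\zeta\rangle\le K\eta^2$. Since $\delta'\ge6\Theta\eta$, we also have

$$|\langle g(x,x'),\zeta\rangle|\le K\gamma\Theta\delta'\cdot3\eta\le K\delta'^2\qquad(x'\in\sigma).$$

So $\zeta$ is $\delta'$-admissible.

If a contracted proxy is involved, (10) holds with $\delta'$. If not, then $\ell=\rho(x,x')\le\operatorname{diam}\sigma\le R$, and $\operatorname{diam}\sigma\notin(\theta',\gamma\theta']$. In both cases $\ell\le R$, and $R\le\gamma\theta'$ implies $\ell\le\theta'$. Taking $F=\operatorname{gr}_{\theta''}$ and $G=\operatorname{gr}_{\theta'}$, we obtain

$$d_I\big(V^{\theta'}(Y),V^{\theta''}(Y)\big)\le C\theta'^2\qquad\text{for all }\theta''\in[\theta',\gamma\theta'].$$

Sum this along $\theta,\gamma\theta,\gamma^2\theta,\dots$, shortening the last step so that it ends at $\Theta\delta$. The total is at most $C\delta^2$, and part 2 finishes the proof. ∎

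### A.2 Convergence and subsampling

**Proof of Proposition 3.1.** Choose finitely many $C^2$ embeddings $\phi_i:Q\to M$ such that the interiors in $M$ of the sets $\phi_i(\frac12Q)$ cover $M$. In the Riemannian case, take restrictions of smooth charts. These maps are bi-Lipschitz, and Assumption 3 is immediate. Take $r_0$ below a Lebesgue number of the cover, and assign to $x$ a chart such that $\phi_i(\frac12Q)$ contains the closed $r_0$-ball around $x$.

Let $g_l(x)$ be the gradient of $f_l$ in this chart. Taylor's theorem gives (3) and the second inequality of (4).

In the Euclidean case $D$ is $C^2$, and its partial gradients give (2). In the Riemannian case $D$ is Lipschitz, and locally semiconcave with linear modulus on $M\times M$ [12, Appendix B]. Choosing one supergradient $(g(x,x'),g(x',x))$ for each unordered pair gives (2). In both cases $D$ is $C^2$ near the diagonal and its gradient vanishes on the diagonal, which gives the bound on $|g(x,x')|$.

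Finally, the Hessian of $u\mapsto D(\phi_i(u),x')$ is positive definite where $\phi_i(u)=x'$. By compactness it remains so when $\rho(\phi_i(u),x')$ is below a fixed constant. After decreasing $r_0$, this function is convex on the segment from $u(x)$ to $u(x)+e$. That gives the first inequality of (4). ∎

**Lemma A.2.** *Under Assumption 3, $\mathbb X_n$ is $(j,\delta)$-dense outside an event of probability at most $C\delta^{-d(d+2)}\exp(-cn\delta^{d+j})$.*

*Proof.* A disc is specified by its centre and a $d\times(d-j)$ matrix with orthonormal columns. Partition these parameters into at most $C\delta^{-2d-d^2}$ cells, in each of which the centre varies by at most $\delta^2/4$ and the matrix by at most $\delta/4$ in operator norm. From each cell that represents a disc contained in $Q$, choose one such disc. Every disc in $Q$ is then within Hausdorff distance $\delta^2/2$ of a chosen one.

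For a chosen disc $\Delta$, let $N_\Delta$ be its closed $\delta^2/2$-neighbourhood in $Q$. It suffices that the sample meet every $\phi_i(N_\Delta)$. The set $N_\Delta$ contains at least $c\delta^{-(d-j)}$ disjoint sets $Q\cap B(u,\delta^2/2)$ with $u\in\Delta$, each of volume at least $c\delta^{2d}$. Hence $\mu(\phi_i(N_\Delta))\ge c\delta^{d+j}$, and a union bound concludes. ∎

**Proof of Theorem 3.5.** Take $\delta$ to be a sufficiently small constant multiple of $\sqrt\epsilon$, and $\theta=\Theta\delta$. Combine Lemma A.2 for $j=\kappa$ with parts 1 and 2 of Theorem 3.4, and use $d_M\le d_I$. ∎

**Proof of Theorem 4.1.** We may assume that $n$ is large. The subsample is i.i.d. with law $\mu$. For a large constant $C_0$, put

$$\delta=\Big(\frac{C_0\log n}n\Big)^{1/(d+\kappa)},\qquad\eta=\Big(\frac{C_0\log n}n\Big)^{1/d},\qquad\eta'=\Big(\frac{C_0\log n}m\Big)^{1/d}.$$

By Lemma A.2, with probability at least $1-Cn^{-2}$, the set $\mathbb X_n$ is both $(\kappa,\delta)$-dense and $(0,\eta)$-dense, and $\mathbb X_m$ is $(0,\eta')$-dense. Lemma A.1 then gives the Hausdorff bounds $d_H(\mathbb X_n,M)\le3K\eta$ and $d_H(\mathbb X_m,M)\le3K\eta'$.

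A bi-Lipschitz chart contains $m+1$ points at mutual distance at least $2cm^{-1/d}$, so $d_H(\mathbb X_m,M)\ge cm^{-1/d}$. Therefore

$$cm^{-1/d}-3K\eta\le\hat\theta\le3K\eta'.$$

We have $\eta=o(m^{-1/d})$, and $\eta'=o(\delta)$ because $\kappa\ge1$. So $\hat\theta\in[6\Theta^2\eta,\Theta\delta]$, and part 3 of Theorem 3.4 gives the first bound.

With probability at least $1-CN^{-2}$, the dataset is $(0,\eta'')$-dense for $\eta''=(C_0\log N/N)^{1/d}$. By Lemma A.1 and (3), each $x\in M$ then has a point $y(x)\in\mathbb X$ with $\rho(x,y(x))\le C\eta''$ and $f(y(x))\le f(x)+C\eta''$. Proposition 3.2 gives $d_I(V(\mathbb X),V(M))\le C\eta''$, and the second bound follows. ∎

### A.3 Proof of Theorem 3.6

**The example.** Put $m=\kappa-1$, so that $0\le m\le q$. Write points of the unit sphere $S^d$ as

$$z=(u,w,v,h)\in\mathbb R^m\times\mathbb R\times\mathbb R^{d-\kappa}\times\mathbb R.$$

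Let $\alpha_0,\dots,\alpha_m$ be the vertices of a regular simplex circumscribed about the unit ball of $\mathbb R^m$, with $\alpha_0=0$ if $m=0$. Then $\max_i\langle u,\alpha_i\rangle\ge|u|$, and $\langle\alpha_i,\alpha_j\rangle<0$ for $i\ne j$. Put $a_i=(-\alpha_i,0,0,1)$.

Let $S\subset\mathbb R^{d+1}$ be a unit sphere passing through the origin, and let $R$ be a large constant. In $\mathbb R^{d+1}\times\mathbb R^{d+1}\times\mathbb R\times\mathbb R^{q-m}$, let $M$ be the union of the spheres

$$\begin{aligned}
A&=S^d\times\{0\}\times\{0\}\times\{0\},\\
B_i&=\{a_i\}\times S\times\{R\}\times\{0\}&&(0\le i\le m),\\
P_j^\pm&=\{0\}\times S\times\{R/2\}\times\{\pm\tfrac35Re_j\}&&(1\le j\le q-m).
\end{aligned}$$

Here the $e_j$ are the coordinate vectors. Put $B=\bigcup B_i$, and let $b_i\in B_i$ be the point whose $S$-coordinate is $0$. Let $f=-w$ on $A$ and $f=-2$ elsewhere.

For a $4$-Lipschitz function $\psi:A\to[-4,0]$, define $\rho_\psi$ by adding $2\psi(z)$ to the squared Euclidean distance from $z\in A$ to each point of $B$. All other distances are unchanged. If $b\in B_i$ has $S$-coordinate $y$, then

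$$\rho_\psi(z,b)^2=R_0^2+2\big(\langle u,\alpha_i\rangle-h+\psi(z)\big)+|y|^2,\qquad R_0^2=R^2+1+|a_0|^2.\tag{12}$$

The clusters $A$, $B$ and $P_j^\pm$ have diameter $O(1)$ as $R\to\infty$. Up to $O(1)$, the distance between clusters is $R$ for the pair $(A,B)$ and $6R/5$ for the pairs $(P_j^+,P_j^-)$. For all other pairs it is $\sqrt{0.61}\,R$ or $\sqrt{0.72}\,R$.

For large $R$, the triangle inequality therefore holds for points in three different clusters. It also holds within $A\cup B$, because by (12) the restriction of $\rho_\psi$ to $A\times B$ is $O(1/R)$-Lipschitz in each variable. We fix $R$ large enough that $\rho_\psi$ is a metric for every such $\psi$.

Put

$$\Psi(z)=\max_i\langle u,\alpha_i\rangle-h+\psi(z).$$

Call $z\in A$ an *apex at $(r,t)$* if $-w\le t$ and $R_0^2+2\Psi(z)\le r^2$. This means that $z$ is present at grade $(r,t)$ and is adjacent to every $b_i$. Let $s_0=1/\sqrt2$ and $r_*=(R_0^2-2s_0)^{1/2}$.

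**Lemma A.3.** *There are an open square $U$ centred at $(r_*,-s_0)$ and finitely many nonempty open subsets of $M$ with the following property. Let $Y\subseteq M$ meet all these open sets, and let $(r,t),(r+\eta,t+\eta)\in U$ with $\eta>0$. Suppose that $(M,\rho_\psi)$ has an apex at $(r,t)$, while $(Y,\rho_{\psi'})$ has none at $(r+\eta,t+\eta)$. Then*

$$d_M\big(\beta(M,\rho_\psi),\beta^\theta(Y,\rho_{\psi'})\big)\ge\eta/2\qquad\text{for all }\theta\in[0,1].$$

*Proof.* At grades in a small square $U$, truncation has no effect and all points outside $A$ are present. There are no edges between $P_j^+$ and $P_j^-$. The only other missing edges are between $A$ and $B$.

Suppose $M$ has an apex $z$ at a grade in $U$. By (12), every neighbour of a point of $B_i$ is also a neighbour of $b_i$. So the map that sends each $B_i$ to $b_i$ and fixes the other vertices is simplicial and contiguous to the identity. Its image lies in the closed star of $z$, so the complex is contractible. An apex stays an apex as the grade increases, so this applies at $(r+\eta/2,t+\eta/2)$.

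Next we construct a cycle in $Y$. For small $\lambda>0$, let $z_i\in A$ have $u=\lambda\alpha_i$, $w=s_0+\lambda^2$, $v=0$ and $h>0$. Then $h=s_0-O(\lambda^2)$. Hence $w>s_0$, and $\langle u,\alpha_j\rangle-h<-s_0$ for $j\ne i$.

These inequalities are strict and $\psi'\le0$. So we can shrink $U$, and choose neighbourhoods of the $z_i$ and $b_i$ independently of $\psi'$, such that throughout $U$ the points near $z_i$ are present and adjacent to the points near $b_j$ for $j\ne i$. The required open sets are these neighbourhoods and the $P_j^\pm$.

Pick a point of $Y$ in each open set. Let $O$ be the boundary of the cross-polytope with vertices $0^\pm,\dots,q^\pm$, which is a $q$-sphere. Send $i^-$, $i^+$ and $(m+j)^\pm$ to the chosen points near $z_i$, near $b_i$ and in $P_j^\pm$, respectively. This is a simplicial map from $O$ to the complex of $Y$ at $(r,t)$.

At $(r+\eta,t+\eta)$ we define a map back to $O$. Send $B_i$ to $i^+$ and $P_j^\pm$ to $(m+j)^\pm$. A present vertex $z\in Y\cap A$ is not an apex, so for some $i$ it has no neighbour in $B_i$. Send it to such an $i^-$. No edge is sent to an opposite pair, so this map is simplicial.

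The chosen point near $z_i$ can only be sent to $i^-$, so the composite is the identity of $O$. Hence the structure map of $Y$ between the two grades has rank at least $1$ if $q>0$, and at least $2$ if $q=0$. It cannot factor through $H_q$ of a contractible complex.

The two modules restricted to the line $s\mapsto(r+s,t+s)$ are therefore not $\eta/2$-interleaved. In this parametrization their interleaving distance equals $\omega(L)d_b$, which proves the lemma. ∎

Now let $\epsilon>0$ be small and put $\eta=\epsilon/(8R)$. For grades in $U$,

$$(r+\eta)^2\le r^2+\epsilon/2.\tag{13}$$

**Proof of part 1.** Take $\psi=\psi'=0$. For $s$ in a small fixed interval around $s_0$, put $\bar s=\sqrt{1-s^2}$ and $r_s=(R_0^2-2\bar s)^{1/2}$. We may assume $s,\bar s\in[1/2,1]$. The point $(0,s,0,\bar s)$ is an apex at $(r_s,-s)$.

Let $E_s$ be the set of apexes at $(r_s+\eta,-s+\eta)$. By (13), its points satisfy $w-s+\epsilon\ge0$ and $h-\bar s+\epsilon\ge|u|$. They also satisfy

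$$0=|z|^2-1\ge|v|^2+2s(w-s)+2\bar s(h-\bar s).$$

It follows that

$$|v|^2+(w-s+\epsilon)+|u|\le4\epsilon.$$

On $E_s$ we have $h\ge1/4$, and there the sphere is a Lipschitz graph over $(u,w,v)$. Thus

$$\mu(E_s)\le C\epsilon^{m+1+(d-\kappa)/2}=C\epsilon^{(d+\kappa)/2}.$$

Spacing the values of $s$ by $5\epsilon$ gives at least $c/\epsilon$ disjoint sets $E_s$. Let $N_0$ be the number of them that the sample misses. Choose $\epsilon^{(d+\kappa)/2}=c'\log n/n$ with $c'$ small. Then

$$\mathbb EN_0\ge c\epsilon^{-1}n^{-2Cc'}\to\infty.$$

The events of missing two disjoint sets are negatively correlated, since $(1-x-y)^n\le(1-x)^n(1-y)^n$. Hence $\operatorname{Var}N_0\le\mathbb EN_0$, and $\mathbb P(N_0=0)\to0$ by Chebyshev's inequality.

With probability tending to one, the sample also meets the open sets of Lemma A.3. That lemma then gives an error of at least $\eta/2\ge c\epsilon_n$. ∎

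**Proof of part 2.** We use a two-point argument in the manner of Le Cam. Let $z_*=(0,s_0,0,s_0)$, and let $\rho_0,\rho_1$ be the metrics associated with

$$\psi_0(z)=-|u|-|w-s_0|,\qquad\psi_1(z)=\min\{\psi_0(z),\ |z-z_*|^2-\epsilon\}.$$

Both functions are $4$-Lipschitz with values in $[-4,0]$. Each is an attained pointwise minimum of polynomials of degree at most two with uniformly bounded coefficients. Using the gradient of a minimizing polynomial in (12) gives (2), with constants independent of $\epsilon$. Small distances are Euclidean, so Assumptions 2 and 3 are unaffected.

Put $r=(R_0^2-2s_0-2\epsilon)^{1/2}$. For $\rho_1$, the point $z_*$ is an apex at $(r,-s_0)$.

For $\rho_0$, note that $w+h\le2s_0$ on the sphere. So every $z$ with $w\ge s_0-\eta$ satisfies

$$\Psi(z)\ge-h-|w-s_0|\ge-s_0+(w-s_0)-|w-s_0|\ge-s_0-2\eta.$$

By (13), an apex at $(r+\eta,-s_0+\eta)$ would need $\Psi(z)\le-s_0-3\epsilon/4$. Since $2\eta<3\epsilon/4$, there is none. Lemma A.3 with $Y=M$ gives

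$$d_M\big(\beta(M,\rho_0),\beta(M,\rho_1)\big)\ge\epsilon/(16R).$$

The functions $\psi_0$ and $\psi_1$ differ only where $|u|+|w-s_0|+|z-z_*|^2<\epsilon$. This set has measure at most $C\epsilon^{(d+\kappa)/2}$, so the sample misses it with probability at least $\exp(-2Cn\epsilon^{(d+\kappa)/2})$.

On that event the observations under the two metrics coincide, and the estimator is at distance at least $\epsilon/(32R)$ from one of the two targets. The two error probabilities therefore sum to at least $\exp(-2Cn\epsilon^{(d+\kappa)/2})$, which proves the claim. ∎
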